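# PEP-RL: Preferences Cost the Dimension of the Trajectory in Lipschitz ODEs and Brownian Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based Reinforcement Learning (PbRL) replaces a running reward signal with comparisons of whole trajectories. We determine the cost of this replacement in two models of continuous-time control. In both, the dynamics and the reward are unknown bounded Lipschitz functions of time, a $p$-dimensional state and a $q$-dimensional action. Let $D=1+p+q$. When the reward is observed in white noise, the minimax regret over $K$ episodes is $K^{(D+1)/(D+2)}$ up to logarithms. We prove that with one noisy comparison per episode, Gaussian or Bradley–Terry, $D$ is replaced by $D+\kappa$, where $\kappa$ is the Hausdorff dimension of the graph of a trajectory. For ordinary differential equations (ODEs) with a fixed initial state, $\kappa=1$, and no controllability assumption is needed. For diffusions on the torus with additive Brownian noise and a uniform initial state, $\kappa=3/2$ if $p=1$ and $\kappa=2$ otherwise. Our preference algorithm for diffusions is model-free and runs in polynomial time. The one for ODEs uses hallucinated inputs and is not computationally efficient.

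## 1. Introduction

Preferences have been used to train controllers for physical systems whose rewards are hard to specify (Christiano et al., 2017). Zhang & Ramponi (2023) asked for a theory of PbRL in such continuous domains and proposed HIP-RL. Their regret bound involves the complexity of a calibrated preference model on the space of trajectories, which they evaluate for squared exponential kernels. This leaves a basic question open: *in a continuous system, how much harder is learning from preferences than learning from rewards?*

Several results suggest that it is not much harder. In tabular and linear models, preferences cost polynomial factors and do not change the rate in the number of episodes (Wang et al., 2023). Those factors involve the number of steps in an episode. A physical system has no fixed number of steps: higher accuracy requires a finer description of the trajectory, so more decisions share each comparison.

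We show that this effect changes the regret exponent, and we compute the change. At resolution $\varepsilon$, the graph of a trajectory crosses about $\varepsilon^{-\kappa}$ cells. Preferences multiply the number of episodes needed for average regret $\varepsilon$ by this factor. Writing $\mathfrak R_K(d)=K^{(d+1)/(d+2)}$, the minimax regrets for time-varying Lipschitz systems are as follows, up to logarithms.

| System | Noisy rewards | Noisy preferences |
|---|---|---|
| ODE, fixed start | $\mathfrak R_K(D)$ | $\mathfrak R_K(D+1)$ |
| Diffusion on the torus, uniform start, $p=1$ | $\mathfrak R_K(D)$ | $\mathfrak R_K(D+3/2)$ |
| Diffusion on the torus, uniform start, $p\ge2$ | $\mathfrak R_K(D)$ | $\mathfrak R_K(D+2)$ |

The hardest entry is the upper bound for ODEs. A learner must add and subtract many observed returns to evaluate a new trajectory, and this amplifies discretization errors. The generic amplification is the square root of the number of cells (Lattimore et al., 2020), which makes the bound vacuous. Refining the state grid to mesh $\varepsilon^2$ doubles $p$ in the cell count. Moreover, the learner may be unable to stop the system or to bring two trajectories to the same state.

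**Contributions** For the Lipschitz models and noisy feedback of Section 2:

1. We give an algorithm, Phased Elimination from Preferences (PEP-RL), with regret $\tilde O(\mathfrak R_K(D+1))$ for every ODE in the class (Theorem 4.1). The main step is a design that amplifies discretization errors only polylogarithmically.
2. We give a model-free version for diffusions with regret $\tilde O(\mathfrak R_K(D+\kappa))$ (Theorem 4.2).
3. We prove matching lower bounds, which hold even for known dynamics (Theorem 4.3). We also establish the rates under reward feedback, so every entry of the table is proved here.

### 1.1. Related Work

**Preference-based RL** Chen et al. (2022) bound regret by the eluder dimension of a class of trajectory preferences. Wang et al. (2023) reduce several PbRL problems to reward-based RL, and Kayal et al. (2025) recover the rate of scalar feedback in kernel bandits. Pavlovic et al. (2026) obtain sublinear regret in kernel MDPs with a fixed number of steps. Nabail et al. (2026) analyze model-based preference learning with uncertainty-driven planning. Chen et al. (2025) separate outcome feedback from per-step feedback for a specially constructed function class. We know of no earlier minimax rate for preference or outcome feedback in nonparametric continuous-time control.

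**Trajectory Feedback** Efroni et al. (2021) introduced RL from total returns. Lancewicki & Mansour (2025) give the optimal rate for tabular MDPs with known dynamics. Our estimator for diffusions adapts their use of the whole return to evaluate a local action. The extra cost of summed feedback is also known in combinatorial and shortest-path bandits (Cohen et al., 2017; Maiti et al., 2025). These results assume that returns are exactly additive on a finite model, which discretization destroys.

**Continuous Control** The exponent $(d+1)/(d+2)$ is familiar from discrete-time Lipschitz RL (Sinclair et al., 2019). Treven et al. (2023) study optimistic control of ODEs, and Jin et al. (2025) study adaptive partitioning for diffusions. Neither learns from preferences. Hallucinated inputs are due to Curi et al. (2020).

## 2. Preliminaries

Let $p,q\ge1$, $\mathcal A=[0,1]^q$ and $D=1+p+q$. We use the maximum norm throughout. An episode lasts one unit of time and follows one of two models:

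- **ODE:** $\mathcal S=\mathbb R^p$, $s(0)=0$ and $ds=f(t,s,a)\,dt$. We set $\kappa=1$.
- **Diffusion:** $\mathcal S=\mathbb R^p/\mathbb Z^p$, $s(0)$ is uniform, and $ds=f(t,s,a)\,dt+dW$ for a standard Brownian motion $W$. We set $\kappa=\min\{2,1+p/2\}$.

In each case $\kappa$ is the Hausdorff dimension of the graph of $t\mapsto s(t)$ (Mörters & Peres, 2010). The proofs do not use this fact.

**Assumption 2.1.** The unknown functions $f:[0,1]\times\mathcal S\times\mathcal A\to[-1,1]^p$ and $r:[0,1]\times\mathcal S\times\mathcal A\to[0,1]$ are $L$-Lipschitz, for a known $L\ge1$.

The learner observes the state and may use any non-anticipating policy for which the equation is well posed. A trajectory $\tau$ has return $R(\tau)=\int_0^1r(t,s(t),a(t))\,dt$.

**Trajectory Preference** After each episode the learner selects two trajectories $\tau,\tau'$ that it has generated so far. It receives, with fresh randomness, one of the following:

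- a *real-valued preference* $R(\tau)-R(\tau')+\mathcal N(0,1)$;
- a *binary preference*, which is a bit with mean $S(R(\tau)-R(\tau'))$, where $S(z)=1/(1+\exp(-z))$.

**Reward Feedback** In the baseline model, the learner instead sees the path $Y(t)=\int_0^tr\,du+B(t)$ after each episode. Here $B$ is an independent standard Brownian motion, so $Y(1)$ is the return with unit noise.

**Objective** Let $J(\pi)$ be the expected return of $\pi$, and let $J^*=\sup_\pi J(\pi)$. The regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(J^*-R(\tau_k)\big).$$

We assume that $K$ is known and large. The letter $C$ denotes a constant depending only on $p,q,L$, and $\Lambda$ denotes a quantity at most $C\log^CK$. Both may change between occurrences. The symbols $\tilde O$ and $\tilde\Omega$ hide a factor $\Lambda$.

### 2.1. Hallucinated Inputs

Fix a large integer $H\le K$. Put $\varepsilon=1/H$ and $\mathcal A_\varepsilon=\mathcal A\cap\varepsilon\mathbb Z^q$. In the ODE model, suppose that action $a$ is held during $[h\varepsilon,(h+1)\varepsilon]$, starting from state $x$. Let $f_h(x,a)$ be the resulting state and $r_h(x,a)$ the reward collected. Grönwall's inequality gives a constant $L_1\ge1$ such that
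$$f_h(\cdot,a)-\mathrm{id}\ \text{ and }\ r_h(\cdot,a)\ \text{ are bounded by }\varepsilon\text{ and }L_1\varepsilon\text{-Lipschitz}.\tag{1}$$

A hallucinated input lets the planner move the next state within the uncertainty of a model $\hat f_h$. We use a finite version of this idea.

The *hallucination graph* has nodes $(h,x)$ with $0\le h\le H$ and $x\in\varepsilon^2\mathbb Z^p$. It has an edge labelled $a\in\mathcal A_\varepsilon$ from $(h,x)$ to $(h+1,x')$ whenever
$$|x'-\hat f_h(x,a)|\le2\varepsilon^2.$$
We keep only the nodes reachable from the root $o=(0,0)$. Let $\Gamma$ be the set of *complete paths*, which run from $o$ to layer $H$. Out-degrees are at most $C\varepsilon^{-q}$, so $\log|\Gamma|\le CH\log H$. Playing a path $\gamma$ means executing its labels on the true system, and $J(\gamma)$ denotes the resulting return.

## 3. PEP-RL: Phased Elimination from Preferences

**Scores** We compare trajectories with the first one, $\tau_1$. Either kind of preference supplies a *score* $y$ for $\tau$ such that
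$$\big|\mathbb E[y\mid\tau]-(R(\tau)-R(\tau_1))\big|\le K^{-3},\qquad\mathbb E[y^2\mid\tau]\le\Lambda.\tag{2}$$
A real-valued preference is already a score. In the binary case, we repeat the policy for $n=\lceil C\log K\rceil$ episodes and spend all their queries on the same pair. From the bits $b_i$ we form
$$y=\sum_{j\le n}\frac1j\Big(\prod_{i\le j}b_i-\prod_{i\le j}(1-b_i)\Big).$$
The bits have mean $P\in[1/4,3/4]$, and $\mathbb Ey$ is a truncation of the series for $\log P-\log(1-P)$. This gives (2) and costs a logarithmic factor in regret.

We estimate expectations by the median of means. From $n\ge C\log(1/\delta)$ independent samples of variance at most $V$, its error is at most $C\sqrt{V\log(1/\delta)/n}$ with probability $1-\delta$ (Lugosi & Mendelson, 2019).

**Transition Model Learning** For ODEs, we first spend $O(\varepsilon^{-D})$ episodes learning $\hat f$ (Lemma A.2). This stage uses no comparisons.

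**Reward Function Learning** Call $\ell=(\ell_h(x,a))$ a *step reward* if each $\ell_h(\cdot,a)$ is bounded by $\varepsilon$ and $L_1\varepsilon$-Lipschitz. Write $\ell(P)$ for its sum along a path $P$. Let $\mathcal G$ consist of the functions $g=\ell+\zeta:\Gamma\to[-1,1]$, where $\ell$ is a step reward and
$$|\zeta(\gamma)-\zeta(\gamma')|\le L_2\varepsilon^2n\quad\text{if }\gamma,\gamma'\text{ have the same edges outside }n\text{ consecutive steps}.\tag{3}$$
In particular, $\zeta$ varies by at most $L_2\varepsilon$. The set $\mathcal G$ is compact, convex and symmetric. For a suitable constant $L_2$, it contains $g^\circ=J-R(\tau_1)$ (Lemma A.3).

**Exploration Strategy** Write $\mathrm{gap}_g(\gamma)=\max_\Gamma g-g(\gamma)$. Lemma A.7 provides a number $\lambda\le\Lambda$ with the following property. Let $\hat\ell$ be a step reward, let $\Delta\ge\lambda\varepsilon$, and put $\Gamma^+=\{\gamma:\mathrm{gap}_{\hat\ell}(\gamma)\le\Delta\}$. Then there are a distribution $Q$ on $\Gamma$ and weights $w_\gamma:\Gamma\to\mathbb R$ such that, for all $\gamma\in\Gamma^+$ and $g\in\mathcal G$,
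$$\mathbb E_Q\,\mathrm{gap}_{\hat\ell}\le\Delta,\qquad\mathbb E_Qw_\gamma^2\le\lambda\varepsilon^{-D},\qquad|g(\gamma)-\mathbb E_Q[w_\gamma g]|\le\lambda\varepsilon.\tag{4}$$
These conditions involve only objects known to the learner.

**Algorithm 1** PEP-RL for ODEs

Learn $\hat f$, build the graph, and set $\mathcal G_0=\mathcal G$. For $m=0,1,\dots$, with $\Delta_m=2^{2-m}$:

1. Choose $\hat g=\hat\ell+\hat\zeta\in\mathcal G_m$. If there is none, act arbitrarily from now on.
2. If $\Delta_m\le64\lambda\varepsilon$, play a maximizer of $\hat g$ from now on.
3. Find $Q$ and $(w_\gamma)$ satisfying (4) for $\hat\ell$ and $\Delta=2\Delta_m$.
4. Play and score $n_m$ independent paths $\tau\sim Q$.
5. For each $\gamma\in\Gamma^+$, let $\hat y_\gamma$ be the median of means of $w_\gamma(\tau)y$.
6. Set $\mathcal G_{m+1}=\{g\in\mathcal G_m:|g(\gamma)-\hat y_\gamma|\le\Delta_m/16\text{ for all }\gamma\in\Gamma^+\}$.

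For diffusions, partition $[0,1]\times\mathcal S$ into cubic cells of side $\varepsilon$. Let $I_c$ indicate that the graph of the trajectory meets the closure of cell $c$.

**Algorithm 2** PEP-RL for diffusions

Give each cell the active set $A_c=\mathcal A_\varepsilon$. In phase $m=0,1,\dots$:

1. For each of $n_m$ samples, draw $a_c\in A_c$ uniformly and independently for every cell. Play $a_c$ while in $c$, and score the trajectory.
2. Let $\hat\theta_{c,a}$ be the median of means of $|A_c|\,y\,I_c\,\mathbf 1\{a_c=a\}$.
3. Remove $a$ from $A_c$ if $\max_{a'\in A_c}\hat\theta_{c,a'}-\hat\theta_{c,a}>12u_{m,c}$.

After the last phase, continue to play active actions. The appendices specify the sample sizes $n_m$, the thresholds $u_{m,c}$ and the last phase. Both algorithms stop after $K$ episodes.

## 4. Theoretical Guarantees

**Theorem 4.1.** *Consider the ODE model under Assumption 2.1. With either kind of preference, Algorithm 1 with $H=\lceil K^{1/(D+3)}\rceil$ has*
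$$\mathrm{Reg}(K)=\tilde O\big(K^{(D+2)/(D+3)}\big).$$
*With reward feedback, regret $\tilde O(\mathfrak R_K(D))$ is attainable.*

*Proof sketch.* The main task is to prove (4). The graph can have order $\varepsilon^{-2p}$ nodes per layer, whereas (4) pays for only $\varepsilon^{-p}$.

First, Lipschitz flows nearly preserve volume. Along any path, the logarithm of a weighted volume of nearby reachable states is therefore almost increasing, and its range is only logarithmic. This lets us shadow the path by a random one that is spread over those states and jumps only a few times.

Second, we decompose the shadow into comparisons between two subpaths with common endpoints. By (3), each comparison has an error proportional to its duration. A random routing scheme makes their total duration polylogarithmic. The same scheme, applied to suitable edge lengths, controls the variance. Duality then gives (4). Appendix A has the full proof. □

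**Theorem 4.2.** *Consider the diffusion model under Assumption 2.1. With either kind of preference, Algorithm 2 with $H=\lceil K^{1/(D+\kappa+2)}\rceil$ has*
$$\mathrm{Reg}(K)=\tilde O\big(K^{(D+\kappa+1)/(D+\kappa+2)}\big).$$
*Given the visited cells, it uses a number of arithmetic operations polynomial in $K$. With reward feedback, regret $\tilde O(\mathfrak R_K(D))$ is attainable.*

The proof is in Appendix B. Both upper bounds also cover the exact return differences used by Zhang & Ramponi (2023), since these satisfy (2). The lower bounds use the feedback noise.

**Theorem 4.3.** *In either model, and with either kind of preference, every algorithm has $\mathrm{Reg}(K)=\tilde\Omega(\mathfrak R_K(D+\kappa))$ on some instance satisfying Assumption 2.1. With reward feedback, the corresponding lower bound is $\tilde\Omega(\mathfrak R_K(D))$. These bounds hold even when $f$ is known.*

*Proof sketch.* For diffusions, we hide a good action in each of many cells and bound the information in a return by occupation times. For ODEs, the learner can choose where to go, so this construction does not suffice. We build about $\varepsilon^{-p}$ lanes, one of which is slightly better. Moment matching makes the better lane hard to recognize, even by tests that pool many time intervals. Appendix C has the full proof. □

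## 5. Conclusion and Future Work

The two models have the same minimax exponent under reward feedback and different exponents under preferences. In each, preferences add the dimension of the trajectory's graph to the dimension of the problem.

Several questions remain open. Algorithm 1 optimizes over exponentially many paths, and we have not given an efficient implementation. The lower bounds use time-varying instances, so autonomous systems may have smaller exponents. We also do not treat degenerate noise, random initial states for ODEs, or higher smoothness.

## A. Proof of Theorem 4.1

The first three lemmas reduce the problem to the graph. The next four establish (4).

**Lemma A.1.** *Some sequence in $\mathcal A_\varepsilon^H$ has return at least $J^*-C\varepsilon$.*

*Proof.* Take any measurable control, with state path $s$, and put $F=(f,r)$. The increment of $(s,\int r)$ in step $h$ is $\varepsilon m_h+O(\varepsilon^2)$, where $m_h$ lies in the convex hull of $\{F(h\varepsilon,s(h\varepsilon),a):a\in\mathcal A_\varepsilon\}$.

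We use a theorem of Bárány & Grinberg (1981). Given subsets of the unit ball of a $d$-dimensional normed space, each with $0$ in its convex hull, one can choose a point from each so that all partial sums have norm at most $2d$.

Hence there are actions $a_h$ for which all partial sums of $F(h\varepsilon,s(h\varepsilon),a_h)-m_h$ are bounded by $C$. Under these actions, the error $d_h$ in state and accumulated reward satisfies $d_h\le C\varepsilon+C\varepsilon\sum_{j<h}d_j$. Thus $d_H\le C\varepsilon$. □

**Lemma A.2.** *In $C\varepsilon^{-D}$ episodes, one can find maps $\hat f_h$ that satisfy the bounds in (1) and the following. If $x$ is reachable in $h$ steps under $\hat f$ and $a\in\mathcal A_\varepsilon$, then $|\hat f_h(x,a)-f_h(x,a)|\le C\varepsilon^2$.*

*Proof.* Let $X_{h,a}$ be the set of states at which $a$ has been played in step $h$. Put $d_{h,a}(x)=\min\{1,\mathrm{dist}(x,X_{h,a})\}$. Define $\hat f_h(\cdot,a)-\mathrm{id}$ by coordinatewise Lipschitz extension of the observed increments, clipped to $[-\varepsilon,\varepsilon]$. Then $|\hat f_h-f_h|\le2L_1\varepsilon\,d_{h,a}$.

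For any action sequence, the true and model states satisfy
$$|\hat s_{h+1}-s_{h+1}|\le(1+L_1\varepsilon)|\hat s_h-s_h|+2L_1\varepsilon\,d_{h,a_h}(s_h).$$
So there is a constant $C_0$ such that, if $d_{h,a_h}(s_h)\le\varepsilon$ for all $h$, then $d_{h,a_h}(\hat s_h)\le C_0\varepsilon$ for all $h$.

While some sequence violates the latter condition, play it and refit the model. Each play adds to some $X_{h,a}\subset[-1,1]^p$ a point more than $\varepsilon$ from all its earlier points. This can happen at most $C\varepsilon^{-D}$ times, and the claim holds on termination. □

All nodes of the graph lie in $[-2,2]^p$. The edge condition and (1) give the following stability property.

**(S)** Two paths with the same labels, starting from $(h,x)$ and $(h,x')$, stay within $C(|x-x'|+\varepsilon)$ of each other. Their values under any step reward also differ by at most $C(|x-x'|+\varepsilon)$.

**Lemma A.3.** *For a sufficiently large constant $L_2$, we have $g^\circ\in\mathcal G$.*

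*Proof.* A path $(x_h,a_h)$ from the root stays within $C\varepsilon$ of the $\hat f$-trajectory with the same labels. Lemma A.2 and (1) therefore give $|x_{h+1}-f_h(x_h,a_h)|\le C\varepsilon^2$.

Let $s_h$ be the true states and $\delta_h=s_h-x_h$. Then $|\delta_{h+1}-\delta_h|\le L_1\varepsilon|\delta_h|+C\varepsilon^2$. Hence $|\delta_h|\le C\varepsilon$ and $|\delta_{h+1}-\delta_h|\le C\varepsilon^2$.

Take $\ell_h=r_h$ and $\zeta=g^\circ-\ell$. Consider two paths that agree outside $n$ consecutive steps. Each of those steps contributes at most $C\varepsilon^2$ to $|J-\ell|$. If any steps remain afterwards, both paths are at the same node, so their true states differ by at most $Cn\varepsilon^2$. Their remaining true rewards then differ by at most $Cn\varepsilon^2$, and their remaining $\ell$-values agree. This proves (3). □

Now fix a step reward $\hat\ell$ and $\Delta\ge C_1\varepsilon$, where $C_1$ is a large constant. Put $\chi=\mathrm{gap}_{\hat\ell}/\Delta$, so that $\Gamma^+=\{\chi\le1\}$. Let $M(v)$ be the largest $\hat\ell$-value of a path from $o$ to $v$. We write $\gamma_{<h}$ and $\gamma_{\ge h}$ for the parts of $\gamma$ before and after layer $h$.

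The coupling in the next proof is related to the shrinking dartboard of Geulen et al. (2010).

**Lemma A.4 (Shadowing).** *For each $h$ and $c\in\mathbb R^p$, there is a distribution $\nu_{h,c}$ on layer $h$ with the following property. Every $\gamma=(x_h,a_h)\in\Gamma^+$ has a random shadow, consisting of nodes $v_h=(h,y_h)$ for $0\le h\le H$, such that:*

1. *always, $|y_h-x_h|\le\Lambda\varepsilon$ and $|M(v_h)-\hat\ell(\gamma_{<h})|\le\Lambda\Delta$;*
2. *always, $v_h$ has an edge labelled $a_h$ to $v_{h+1}$, except in at most $\Lambda$ steps, called jumps;*
3. *$\mathbb P(v_h=v)\le C\nu_{h,c}(v)$ whenever $|c-x_h|\le3\varepsilon$.*

*Proof.* Tile $\mathbb R^p$ by half-open cubes of side $\varepsilon^2$ centered at the grid points. Let $[z]$ be the center of the cube containing $z$. Put $M_h(z)=M(h,[z])$, with value $-\infty$ if this is not a node. Define
$$\theta_h=\varepsilon^{-1}(1+2L_1\varepsilon)^{H-h},\qquad G_h(z)=\exp\Big(\frac{M_h(z)-\hat\ell(\gamma_{<h})}{\Delta}-\theta_h|z-x_h|\Big),\qquad Z_h=\int G_h.$$
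Note that $1/\varepsilon\le\theta_h\le C/\varepsilon$.

Continue the best path to $(h,[z])$ with the labels of $\gamma$. By (S) and $\chi(\gamma)\le1$,
$$M_h(z)-\hat\ell(\gamma_{<h})\le\Delta+C(|z-x_h|+\varepsilon).\tag{5}$$
For large $C_1$, this gives $G_h(z)\le\exp(2-|z-x_h|/(2\varepsilon))$. Also $G_h\ge1/C$ on the cube of $x_h$. Thus
$$\varepsilon^{2p}/C\le Z_h\le C\varepsilon^p,\qquad\int\sqrt{G_h}\le C\varepsilon^p.$$

Suppose $G_h(z)>0$, and put $z'=\hat f_h(z,a_h)$. There is an edge labelled $a_h$ from $(h,[z])$ to $(h+1,[z'])$. Hence
$$M_{h+1}(z')\ge M_h(z)+\hat\ell_h(x_h,a_h)-L_1\varepsilon(|z-x_h|+\varepsilon^2).$$
We also have $|z'-x_{h+1}|\le(1+L_1\varepsilon)|z-x_h|+2\varepsilon^2$ and
$$\theta_h-(1+L_1\varepsilon)\theta_{h+1}=L_1\varepsilon\theta_{h+1}\ge L_1\varepsilon/\Delta.$$
Together these give $G_{h+1}(z')\ge\exp(-C\varepsilon)G_h(z)$.

The map $z\mapsto z'$ is a bijection whose inverse is $(1-L_1\varepsilon)^{-1}$-Lipschitz. Let $\mu_h$ have density $G_h/Z_h$, and let $\mu_h'$ be its image under this map. It follows that
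$$\mu_{h+1}\ge\alpha_h\mu'_h,\qquad\alpha_h=\exp(-C\varepsilon)Z_h/Z_{h+1}.$$
Comparing total masses shows that $\alpha_h\le1$.

Draw $z_0\sim\mu_0$. With probability $\alpha_h$, set $z_{h+1}=\hat f_h(z_h,a_h)$. Otherwise redraw it from $(\mu_{h+1}-\alpha_h\mu'_h)/(1-\alpha_h)$. Then $z_h\sim\mu_h$, and the expected number of redraws is at most
$$\sum_h\log(1/\alpha_h)=C+\log(Z_H/Z_0)\le C\log H.$$
Moreover,
$$\mathbb P\big(G_h(z_h)<\varepsilon^{2p+4}\big)\le\varepsilon^{p+2}Z_h^{-1}\int\sqrt{G_h}\le C\varepsilon^2.$$
So with probability at least $1/2$, there are at most $C\log H$ redraws and $G_h(z_h)\ge\varepsilon^{2p+4}$ for all $h$. Condition on this event and take $y_h=[z_h]$. Item 2 is immediate. Item 1 follows from the two bounds on $G_h(z_h)$ and from (5).

Finally, let $\nu_{h,c}$ be the law of $(h,[z])$ under the density proportional to $\exp(M_h(z)/\Delta-\theta_h|z-c|)$. It does not depend on $\gamma$. Item 3 holds with constant $2\exp(6\varepsilon\theta_0)\le C$. □

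A *bead* $b=(P,P')$ is a pair of paths with the same endpoints. Suppose each node $v$ is assigned a *route* $T(v)$, which is a path from the root to $v$. For an edge $e$ from $u$ to $v$, let $b(e)$ be the bead obtained by deleting the longest common prefix of $T(u)e$ and $T(v)$. Given edge lengths, put $\mathrm{len}(b)=\mathrm{len}(P)+\mathrm{len}(P')$.

The next lemma combines random-shift clustering (Miller et al., 2013) with a hierarchy of scales (Bartal, 1996). Counting the pieces of a directed path also appears in Fineman (2018).

**Lemma A.5 (Routing).** *Consider a directed acyclic graph with $n\le H^C$ nodes and edge lengths at least $\varepsilon$. Suppose every node is within distance $B$ of the root, where $1\le B\le\Lambda$. There are random routes, each of length at most $2B$, such that every path $P$ satisfies*
$$\mathbb E\sum_{e\in P}\mathrm{len}(b(e))\le\Lambda(1+\mathrm{len}(P)).$$

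*Proof.* Put $k=2\log(2n^2)$. We first partition an induced subgraph at a given radius $\rho$. Let $d$ be its directed distance, and set
$$K_v(c)=\exp\big(-k\,d(c,v)/(2\rho)\big),\qquad Z_v=\sum_cK_v(c)\in[1,n].$$
Draw independent standard exponential variables $\xi_c$, one for each node. Assign $v$ to the center $c$ that minimizes $\xi_c/K_v(c)$. By the triangle inequality, every node on a shortest path from $c$ to $v$ has the same center.

For an edge $e$ from $u$ to $v$, we have $K_v\ge\alpha K_u$ with $\alpha=\exp(-k\,\mathrm{len}(e)/(2\rho))$. If $K_u(c)>0$, both endpoints choose $c$ with probability
$$\Big(\sum_{c'}\max\Big\{\frac{K_u(c')}{K_u(c)},\frac{K_v(c')}{K_v(c)}\Big\}\Big)^{-1}\ge\frac{\alpha K_u(c)}{Z_v}.$$
They are therefore separated with probability at most $1-\alpha Z_u/Z_v\le\log(Z_v/(\alpha Z_u))$. This bound telescopes along a path.

Condition on the event that all ratios $\xi_v/\xi_c$ are at most $2n^2$, which has probability at least $1/2$. Each center now reaches every member of its cluster, within the cluster, by a path of length at most $\rho$. A path $P$ in the subgraph has at most $k(1+\mathrm{len}(P)/\rho)$ cut edges in expectation.

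Apply this step recursively with radii $\rho_j=B(2k+2)^{-j}$. Level $0$ is the whole graph, centered at the root. After at most $\Lambda$ levels we have $\rho_j<\varepsilon$, and all clusters are single nodes. Let $T(v)$ join the successive centers of $v$ by fixed shortest paths within the respective clusters. Its length is at most $\sum_j\rho_j\le2B$.

An edge first cut at level $j+1$ satisfies $\mathrm{len}(b(e))\le4\rho_j+\mathrm{len}(e)$. Let $N_j$ be the expected number of pieces into which level $j$ cuts $P$. Then $N_0=1$ and
$$N_{j+1}\le(k+1)N_j+k\,\mathrm{len}(P)/\rho_{j+1}.$$
By induction, $\rho_jN_j\le B+2k\,\mathrm{len}(P)$. The expected total bead length is at most $\mathrm{len}(P)+4\sum_j\rho_jN_{j+1}$, which proves the claim. □

The final step of the next proof is a decoupling argument in the style of Russo & Van Roy (2016).

**Lemma A.6.** *Let $(g,\gamma)$ be a finitely supported random element of $\mathcal G\times\Gamma^+$. Suppose that $\eta>0$ and $\mathbb Eg(\tau)^2\le\eta^2(1+\chi(\tau))$ for every fixed $\tau\in\Gamma$. Then*
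$$\mathbb Eg(\gamma)\le\Lambda(\varepsilon+\eta\,\varepsilon^{-D/2}).$$

*Proof.* Fix a decomposition $g=\ell+\zeta$ for each possible $g$.

*Step 1: edge lengths.* For a path $P$ from $u$ to $v$, define its waste by
$$\omega(P)=\big(M(v)-M(u)-\hat\ell(P)\big)/\Delta\ge0.$$
Waste is additive. Let $\chi^*(v)$ be the least value of $\chi$ among complete paths through $v$. If $P$ starts at the root, its best completion has $\chi=\omega(P)+\chi^*(v)$.

For a bead $b=(P,P')$ spanning $n(b)$ steps, put
$$X_g(b)=\big(|\ell(P)-\ell(P')|-L_2\varepsilon^2n(b)\big)_+.$$
A *necklace* to $v$ is a sequence of beads $b_i=(P_i,P_i')$ joined end to end from $o$ to $v$. The two paths of a bead may coincide. Let $\Psi(v)$ be the maximum, over such necklaces, of
$$\sum_i\Big(\frac{\mathbb EX_g(b_i)^2}{4\eta^2}-\frac{\omega(P_i)+\omega(P_i')}2\Big).$$
Then $\Psi(o)=0$, and we claim that
$$0\le\Psi(v)\le1+\chi^*(v).\tag{6}$$

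A path of zero waste gives the lower bound. For the upper bound, choose one side of each bead by independent uniform signs $\sigma_i$. Append a fixed best continuation from $v$, obtaining a complete path $\tau_\sigma$. By (3), $|\mathbb E_\sigma\sigma_ig(\tau_\sigma)|\ge X_g(b_i)/2$. Bessel's inequality gives
$$\sum_iX_g(b_i)^2/4\le\mathbb E_\sigma g(\tau_\sigma)^2.$$
Average over $g$ and apply the hypothesis. Since $\mathbb E_\sigma\chi(\tau_\sigma)=\chi^*(v)+\frac12\sum_i(\omega(P_i)+\omega(P'_i))$, we obtain (6).

For an edge $e$ from $u$ to $v$, define the deterministic length
$$\mathrm{len}(e)=\Psi(v)-\Psi(u)+\omega(e)+\varepsilon.$$
Appending a bead $b$ to an optimal necklace shows that
$$\mathrm{len}(b)\ge\frac{\mathbb EX_g(b)^2}{2\eta^2}+2\varepsilon n(b).\tag{7}$$
Taking $b=(e,e)$ gives $\mathrm{len}(e)\ge\varepsilon$.

*Step 2: routes.* By item 1 of Lemma A.4 and (S), there is a number $B_0\le\Lambda$ such that every possible shadow node lies in $U=\{v:\chi^*(v)\le B_0\}$. A zero-waste path from $o$ to $v\in U$ stays in $U$, and by (6) it has length at most $B_0+2$.

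Draw routes $T$ on the subgraph induced by $U$ using Lemma A.5, independently of $(g,\gamma)$. Given $\gamma$, draw its shadow independently of $(g,T)$. The shadow consists of at most $\Lambda$ paths. Each has waste at most $\Lambda$ by item 1, and hence length at most $\Lambda$ by (6). Therefore
$$\mathbb E\sum_{e\in\text{shadow}}\mathrm{len}(b(e))\le\Lambda.\tag{8}$$

*Step 3: jumps.* For a path $(x_h,a_h)$, let $c_h$ be a nearest point of $\varepsilon\mathbb Z^p$ to $x_h$, with ties broken by a fixed rule. Both $x_h$ and $x_{h+1}$ are within $3\varepsilon$ of $c_h$. For each pair $(h,c)$ arising from a path in $\Gamma^+$, fix one such path $\gamma^{h,c}$.

For $v\in U$ in layer $h$ or $h+1$, define the *probe* $\tau(h,c,v)$. It is the route $T(v)$ followed by a fixed continuation with the labels of $\gamma^{h,c}$.

Take $c=c_h$ and $v\in\{v_h,v_{h+1}\}$. By (S), under any step reward, the value of this continuation is within $\Lambda\varepsilon$ of the value of $\gamma^{h,c}_{\ge h}$. Put $\Phi(v)=\ell(T(v))$. Since $\zeta$ varies by at most $L_2\varepsilon$,
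$$|\Phi(v_h)-\Phi(v_{h+1})|\le|g(\tau(h,c_h,v_h))|+|g(\tau(h,c_h,v_{h+1}))|+\Lambda\varepsilon.\tag{9}$$

These probes satisfy $\chi\le\Lambda$ for every realization of $T$. To see this, note that $\omega(T(v))\le\mathrm{len}(T(v))\le\Lambda$. Item 1 then gives $\hat\ell(T(v))\ge\hat\ell(\gamma_{<h})-\Lambda\Delta$. Also
$$\hat\ell(\gamma^{h,c}_{\ge h})\ge\hat\ell(\gamma_{\ge h})-\Delta-C\varepsilon,$$
since otherwise switching $\gamma^{h,c}$ to the labels of $\gamma$ at step $h$ would gain more than $\Delta$. Adding the two bounds proves the assertion.

*Step 4: decoupling.* We have $v_0=o$ and $\Phi(o)=0$. Item 1 and telescoping give
$$g(\gamma)\le g(T(v_H))+\sum_{h<H}\big(\Phi(v_h)+\ell_h(y_h,a_h)-\Phi(v_{h+1})\big)+\Lambda\varepsilon.$$
Here $T(v_H)$ is the probe $\tau(H-1,c_{H-1},v_H)$. On a shadow edge $e$, the summand is at most $X_g(b(e))+L_2\varepsilon\,\mathrm{len}(b(e))$, by (7). At a jump, use (9) and $|\ell_h|\le\varepsilon$.

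Let $I$ contain the shadow edges and the triples $(h,c,v)$ of the probes just used. For an edge, put $Y_e=X_g(b(e))$. For a triple, put $Y_{h,c,v}=|g(\tau(h,c,v))|$. With $\pi_i=\mathbb P(i\in I\mid\gamma)$, inequality (8) and conditional independence yield
$$\mathbb Eg(\gamma)\le\Lambda\varepsilon+2\sum_i\mathbb E[\pi_iY_i].$$

Item 3 of Lemma A.4 bounds $\pi_i$ by deterministic numbers $m_i$:

- for an edge with tail $u$ in layer $h$, take $m_i=C\sum_c\nu_{h,c}(u)$;
- for a triple $(h,c,v)$ with $v$ in layer $h'$, take $m_i=C\nu_{h',c}(v)$.

Here $c$ ranges over $\varepsilon\mathbb Z^p\cap[-3,3]^p$. Out-degrees are at most $C\varepsilon^{-q}$, so $\sum_im_i\le C\varepsilon^{-D}$. Two applications of Cauchy–Schwarz give
$$\sum_i\mathbb E[\pi_iY_i]\le\sum_i\sqrt{m_i\,\mathbb E\pi_i\,\mathbb EY_i^2}\le C\varepsilon^{-D/2}\Big(\sum_i\mathbb E\pi_i\,\mathbb EY_i^2\Big)^{1/2}.$$
The routes are independent of $g$ and of the shadow. So by (7) and (8), edges contribute at most $\Lambda\eta^2$ to the last sum. At most $\Lambda$ triples belong to $I$, and every triple that can belong to $I$ has $\mathbb EY_i^2\le\Lambda\eta^2$ by Step 3. Their contribution is also at most $\Lambda\eta^2$. □

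**Lemma A.7.** *There is a number $\lambda$ with $\max\{C_1,L_2\}\le\lambda\le\Lambda$ such that (4) is feasible for every step reward $\hat\ell$ and every $\Delta\ge\lambda\varepsilon$.*

*Proof.* Let $\lambda_0\ge1$ be the factor in Lemma A.6, and put $\alpha=\lambda_0\varepsilon^{-D-1}$. Given a finitely supported law of $(g,\gamma)$, apply that lemma with $\eta^2=\max_\tau\mathbb Eg(\tau)^2/(1+\chi(\tau))$. The case $\eta=0$ is trivial. Since $\eta\varepsilon^{-D/2}\le\varepsilon+\eta^2\varepsilon^{-D-1}/4$,
$$\min_{\tau\in\Gamma}\ \mathbb E\Big[g(\gamma)-\frac{\alpha\,g(\tau)^2}{4(1+\chi(\tau))}\Big]\le2\lambda_0\varepsilon.$$

As $\Gamma$ is finite, the minimax theorem gives one distribution $Q_0$ for $\tau$ that achieves this bound against every fixed $(g,\gamma)$. Give $\tau$ mass $Q_0(\tau)/(1+\chi(\tau))$, and put the remaining mass on a path with $\chi=0$. The resulting distribution $Q$ satisfies $\mathbb E_Q\chi\le1$. For all $g\in\mathcal G$ and $\gamma\in\Gamma^+$, it also satisfies
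$$g(\gamma)+\min_{|w|\le\alpha}\mathbb E_Q[w^2/\alpha-wg]=g(\gamma)-\tfrac\alpha4\mathbb E_Qg^2\le2\lambda_0\varepsilon.$$

For fixed $\gamma$, the objective is linear in $g$ and convex in $w$, on compact convex sets. A second application of the minimax theorem gives $w_\gamma$ with
$$\max_{g\in\mathcal G}\big(g(\gamma)-\mathbb E_Q[w_\gamma g]\big)+\mathbb E_Qw_\gamma^2/\alpha\le2\lambda_0\varepsilon.$$
By symmetry of $\mathcal G$, the first term is the largest absolute bias. Both terms are nonnegative, so $\lambda=\max\{2\lambda_0^2,C_1,L_2\}$ suffices. □

**Proof of Theorem 4.1.** *Preferences.* Choose $n_m=\Lambda\varepsilon^{-D-1}\Delta_m^{-2}$ with a sufficiently large factor $\Lambda$. By (2) and (4), each $w_\gamma(\tau)y$ has bias at most $2\lambda\varepsilon\le\Delta_m/32$ for $g^\circ(\gamma)$, and variance at most $\Lambda\varepsilon^{-D}$. Recall that $\log|\Gamma|\le\Lambda/\varepsilon$. With probability at least $1-1/K$, every estimate in every phase is therefore within $\Delta_m/16$ of $g^\circ(\gamma)$.

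As long as the estimates have this accuracy, $g^\circ\in\mathcal G_m$. We claim that also
$$|\mathrm{gap}_g-\mathrm{gap}_{g^\circ}|\le\tfrac12\max\{\mathrm{gap}_{g^\circ},\Delta_m\}\quad\text{on }\Gamma,\text{ for all }g\in\mathcal G_m.\tag{10}$$
This holds for $m=0$, since gaps lie in $[0,2]$.

Assume (10) for $m$. The set $E=\{\mathrm{gap}_{g^\circ}\le\Delta_m\}$ contains the maximizers of every $g\in\mathcal G_m$. It lies in $\Gamma^+$, because $\mathrm{gap}_{\hat\ell}\le\frac32\Delta_m+L_2\varepsilon\le2\Delta_m$ on $E$. Any $g\in\mathcal G_{m+1}$ is thus within $\Delta_m/8$ of $g^\circ$ on $E$, so their gaps differ there by at most $\Delta_{m+1}/2$. Outside $E$, the previous bound suffices. This proves (10).

By (10), $\mathrm{gap}_{g^\circ}\le\Delta_m+2\,\mathrm{gap}_{\hat g}$, so $\mathbb E_Q\mathrm{gap}_{g^\circ}\le6\Delta_m$. The phases cost $\sum_m6n_m\Delta_m\le\Lambda\varepsilon^{-D-2}$, and the final path has gap at most $\Lambda\varepsilon$. With Lemmas A.1 and A.2,
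$$\mathrm{Reg}(K)\le\Lambda(\varepsilon^{-D-2}+\varepsilon K).$$
The choice of $H$ gives the stated bound.

*Rewards.* We use the same graph and the standard semi-bandit algorithm (Kveton et al., 2015). Give each edge the key $(h,c,a)$, where $c\in\varepsilon\mathbb Z^p$ is nearest to its tail. There are at most $C\varepsilon^{-D}$ keys. When the edge is played, the increment of $Y$ is $r_h(c,a)+O(\varepsilon^2)+\mathcal N(0,\varepsilon)$.

Give a key with $n\ge1$ observations the index "sample mean plus $C\varepsilon^2+C\sqrt{\varepsilon\log K/n}$". Give an unseen key the index $1$. Play the path with the largest total index.

With probability at least $1-1/K$, every index exceeds $r_h(c,a)$ by between zero and twice its bonus, where the bonus of an unseen key is $1$. The final counts sum to at most $K/\varepsilon$. Summing the bonuses and applying Cauchy–Schwarz gives
$$\mathrm{Reg}(K)\le C\big(\varepsilon K+\varepsilon^{-D}+\sqrt{\varepsilon^{-D}K\log K}\big).$$
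Take $H=\lceil K^{1/(D+2)}\rceil$. □

## B. Proof of Theorem 4.2

A diffusion on $\mathbb R^p$ with identity covariance and bounded measurable drift has a transition density bounded above and below by Gaussian kernels on bounded time intervals (Aronson, 1968). Integrating over the starting point gives a constant $C_A\ge1$ with the following property. Under every Markov policy, the density of $s(t)$ on the torus lies in $[1/C_A,C_A]$.

Let $P_u$ be the Brownian semigroup on the torus. It satisfies $\|\nabla P_u\phi\|_\infty\le Cu^{-1/2}\|\phi\|_\infty$. Define
$$(\mathcal K\phi)(t,\cdot)=\int_t^1\nabla P_{u-t}\phi(u,\cdot)\,du,\qquad\beta(t)=\exp(\mu(1-t)),\qquad\|\phi\|_*=\sup_{t,x}\frac{|\phi(t,x)|}{\beta(t)}.$$
Then $\|\mathcal K\phi\|_*\le C\mu^{-1/2}\|\phi\|_*$. Fix the constant $\mu$ so large that
$$p\|\mathcal K\phi\|_*\le\|\phi\|_*/(64C_A^2).\tag{11}$$
Weighted norms play a similar role in Kerimkulov et al. (2020). Below, a superscript $\pi$ means evaluation at the action $\pi(t,x)$.

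**Lemma B.1.** *There is a $C$-Lipschitz function $G(t,x,a)\in[0,C]$, with $\min_aG=0$, such that $J^*-J(\pi)\le\mathbb E_\pi\int G\,dt$ for every policy. For Markov policies $\pi,\pi'$,*
$$J(\pi)-J(\pi')=\mathbb E_\pi\int_0^1\big(G^{\pi'}-G^\pi+E\big)(t,s(t))\,dt,\tag{12}$$
*where $E$ vanishes wherever the policies agree and $\|E\|_*\le\|G^{\pi'}\|_*/(16C_A^2)$.*

*Proof.* Put $\mathcal H(t,x,z)=\max_a(r+f\cdot z)$, which is $p$-Lipschitz in $z$. By (11), the equation $Z=\mathcal K[\mathcal H(\cdot,Z)]$ has a unique bounded solution, and $|Z|\le C$. Comparing $Z$ with a spatial translate and using (11) shows that it is $C$-Lipschitz in $x$.

Write $\phi_0=\mathcal H(\cdot,Z)$. For $t\le1-\delta$,
$$Z(t+\delta)-Z(t)=\int_t^{1-\delta}\nabla P_{u-t}\big[\phi_0(u+\delta)-\phi_0(u)\big]du-\int_{1-\delta}^1\nabla P_{u-t}\phi_0(u)\,du.$$
The last integral is at most $C\delta$, because $\phi_0$ is Lipschitz in $x$. The bracket is at most $C\delta+p|Z(u+\delta)-Z(u)|$. Absorbing this last term by (11) shows that $Z$ is also $C$-Lipschitz in $t$. Define $G=\phi_0-r-f\cdot Z$.

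For smooth $\phi$, apply Itô's formula to $V(t)=\int_t^1P_{u-t}\phi(u)\,du$. Under any policy it gives
$$\mathbb E_\pi\int_0^1(\phi-f\cdot\mathcal K\phi)\,dt=\int_0^1\!\!\int_{\mathcal S}\phi\,dx\,dt.\tag{13}$$
By Girsanov's theorem, $s(t)$ has a density. Mollification and dominated convergence therefore extend (13) to bounded measurable $\phi$. Taking $\phi=\phi_0$ gives $J(\pi)=\iint\phi_0-\mathbb E_\pi\int G\,dt$, which implies the first claim.

Next, let $\psi$ solve $\psi=G^{\pi'}+f^{\pi'}\cdot\mathcal K\psi$. By (11), the solution exists and $\|\psi\|_*\le2\|G^{\pi'}\|_*$. Applying (13) to $\psi$ under both policies gives (12) with $E=(f^{\pi'}-f^\pi)\cdot\mathcal K\psi$. □

**Lemma B.2.** *Under every Markov policy, $\mathbb P(I_c=1)\le C\varepsilon^{1+p-\kappa}$.*

*Proof.* Continue the process after time $1$ with zero drift. The drift moves the state by at most $\varepsilon$ in time $\varepsilon$. After hitting $c$, the expected time spent in its $2\varepsilon$-neighborhood is therefore at least
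$$\int_0^\varepsilon\mathbb P(|W(u)|\le\varepsilon)\,du\ge\max\{\varepsilon^2,\varepsilon^{1+p/2}\}/C=\varepsilon^\kappa/C.$$
By the density bound, the total expected time in that neighborhood is at most $C\varepsilon^{1+p}$. □

**Proof of Theorem 4.2.** *Preferences.* In each cell, fix $a_c^*\in\mathcal A_\varepsilon$ with $G(\cdot,a_c^*)\le C\varepsilon$ on the cell. Let $\Delta_0$ be a constant upper bound on $G$, and put $\Delta_m=2^{-m}\Delta_0$. Run phases while $\Delta_m\ge C_2\varepsilon$, for a large constant $C_2$. With $t_c$ the initial time of cell $c$, set
$$\Delta_{m,c}=\Delta_m\beta(t_c),\qquad u_{m,c}=\frac{\varepsilon^{1+p}\Delta_{m,c}}{64C_A},\qquad n_m=\Lambda\varepsilon^{-D-\kappa}\Delta_m^{-2}.$$

We maintain two properties at the start of phase $m$. Each $a^*_c$ is active, and every active action has $G\le\Delta_m\beta(t)$ on its cell.

Let $\theta_{c,a}=\mathbb E[(R(\tau)-R(\tau_1))I_c\mid a_c=a]$. By Lemma B.2, its estimator has second moment at most $\Lambda\varepsilon^{-q}\varepsilon^{1+p-\kappa}$. For a sufficiently large factor in $n_m$, all estimates are within $u_{m,c}$ with probability at least $1-1/K$.

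Until the trajectory hits $c$, its law does not depend on $a_c$. Thus $\theta_{c,a}-\theta_{c,a'}$ is an average of differences $J(\pi)-J(\pi')$, where the policies use active actions and differ only on $c$.

We apply (12). On $c$, each of $|E|$, $G(\cdot,a_c^*)$ and the oscillation of $G(\cdot,a)$ is at most $\Delta_{m,c}/(16C_A^2)$. The upper density bound gives, for every active $a$,
$$\theta_{c,a}-\theta_{c,a^*_c}\le C_A\varepsilon^{1+p}\cdot\frac{2\Delta_{m,c}}{16C_A^2}=8u_{m,c}.$$
So $a_c^*$ survives.

Now suppose that $G(t,x,a)>\Delta_{m+1}\beta(t)$ somewhere on $c$. For large $H$, this value exceeds $\frac7{16}\Delta_{m,c}$. The lower density bound gives
$$\theta_{c,a_c^*}-\theta_{c,a}\ge C_A^{-1}\varepsilon^{1+p}\big(\tfrac7{16}-\tfrac3{16}\big)\Delta_{m,c}=16u_{m,c}.$$
So $a$ is removed, and both properties persist.

By Lemma B.1, an episode in phase $m$ costs at most $C\Delta_m$. Hence $\mathrm{Reg}(K)\le\Lambda(\varepsilon^{-D-\kappa-1}+\varepsilon K)$, which is the stated bound. The algorithm maintains $O(\varepsilon^{-D})$ estimates per phase, so its operation count is polynomial in $K$.

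*Rewards.* Use the same sampling scheme with $n_m=\Lambda\varepsilon^{-D}\Delta_m^{-2}$. For each active pair $(c,a)$, estimate the means of
$$\int\mathbf 1_c\,dt,\qquad\int\mathbf 1_c\,dY,\qquad\int\mathbf 1_c\,ds,$$
each multiplied by $|A_c|\mathbf 1\{a_c=a\}$. By Itô's isometry, the second moments are at most $C\varepsilon^{1+p-q}$. We can thus estimate all these means within $\delta\varepsilon^{1+p}$, where $\delta$ is any fixed small multiple of $\Delta_m$.

The first mean is at least $\varepsilon^{1+p}/C_A$. Taking ratios gives cellwise estimates $\hat r$ and $\hat f$ with error at most $C(\delta+\varepsilon)$. Clip $\hat f$ to $[-1,1]^p$ and solve
$$\hat Z=\mathcal K\Big[\max_{a\text{ active}}(\hat r+\hat f\cdot\hat Z)\Big].$$
Since each $a^*_c$ is active, (11) gives $|\hat Z-Z|\le C(\delta+\varepsilon)$. This determines $G$ for active actions within $C(\delta+\varepsilon)$.

Remove the actions whose estimated $G$ at the cell center exceeds $\Delta_m/4$. For small $\delta/\Delta_m$ and large $C_2$, both properties persist. The regret is at most $\Lambda(\varepsilon^{-D-1}+\varepsilon K)$. Take $H=\lceil K^{1/(D+2)}\rceil$. □

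## C. Proof of Theorem 4.3

A *return query* on a stored trajectory $\tau$ gives $R(\tau)+\mathcal N(0,v)$, where $v=1/(8\log K)$.

**Lemma C.1.** *Two return queries simulate either kind of preference, up to total variation distance $K^{-2}$.*

*Proof.* Their difference is $x+\xi$, where $x=R(\tau)-R(\tau')$ and $\xi\sim\mathcal N(0,2v)$. Adding noise gives a real-valued preference.

On the strip $|\mathrm{Im}\,z|\le1$, the function $S$ is analytic and $\mathrm{Re}\,S\in[0,1]$. Draw an independent copy $\xi'$ of $\xi$. If $|\xi'|\le1$, output a bit with mean $\mathrm{Re}\,S(x+\xi+i\xi')$. Otherwise output $0$.

Conditionally on $\xi+i\xi'$ lying in the unit disc, this bit has mean $S(x)$ by the mean value property. The complementary event has probability $\exp(-1/(4v))=K^{-2}$. □

The simulation changes regret by $O(1)$. For preferences, it therefore suffices to give the learner two return queries per episode.

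For a cube of side $\varepsilon$ in $(t,s,a)$-space, its *bump* is the distance to its complement. Any sum of bumps on disjoint cubes, with coefficients in $\{0,\pm1\}$, is $1$-Lipschitz. Divide $\mathcal A$ into $A=H^q$ cubes, called *arms*.

The next lemma uses moment matching, as in Wu & Yang (2019). Supporting the priors on squares follows the dual polynomial for OR (Špalek, 2008).

Let $m=\lceil\log_2H\rceil$ and $X=\mathrm{Bin}(2m,1/2)-m$. An *even block* is a random vector $\vartheta\in\{0,\pm1\}^A$, drawn as follows. Draw $X$ conditioned to be even, choose $N=X^2$ arms uniformly, and give them independent uniform signs. The other entries are zero. An *odd block* is defined in the same way, with $X$ conditioned to be odd. For large $H$, we have $A\ge2m^2$.

**Lemma C.2.** *(a) The probability of containing a $+1$ is larger for an odd block than for an even block, by at least $\delta=1/(C\sqrt m)$.*

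*(b) Let $\iota>0$. Suppose a query chooses weights $w_\alpha\ge0$ with $\sum_\alpha w_\alpha\le1$ and observes independent variables $O_\alpha\sim\mathcal N(w_\alpha\vartheta_\alpha,w_\alpha/\iota)$. After $n\le A/(8m^2\iota)$ adaptive queries, the transcript laws for even and odd blocks are within total variation distance $4^{-m}$.*

*Proof.* (a) Put $p_j=\mathbb P(X=j)$. Each parity has probability $1/2$, so the difference is
$$2\,\mathbb E\big[(-1)^X2^{-X^2}\big]=2\big(p_0-p_1+\tfrac18p_2-\tfrac1{256}p_3+\cdots\big)\ge p_2/5\ge1/(C\sqrt m).$$
Here we paired consecutive terms and used that $p_j$ decreases for $j\ge0$.

(b) The $2m$-th finite difference annihilates polynomials of degree below $2m$. Hence $\mathbb E\binom Nj$ is the same for both parities when $j<m$.

Use the law under $\vartheta=0$ as reference measure, and let bars denote sums over queries. An arm with a uniform sign contributes the likelihood ratio
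$$L_\alpha=\cosh(\iota\bar O_\alpha)\exp(-\iota\bar w_\alpha/2)\ge1-\iota\bar w_\alpha/2.$$
Thus $|L_\alpha-1|\le B_\alpha:=L_\alpha-1+\iota\bar w_\alpha$. Given $N$, the likelihood ratio of the transcript is
$$\sum_j\binom Nj\binom Aj^{-1}\mathrm{sym}_j(L-1),$$
where $\mathrm{sym}_j$ is the $j$-th elementary symmetric polynomial.

Under the reference measure, and given the past, one query changes the $B_\alpha$ independently, with mean increments $\iota w_\alpha$. The conditional mean of the next value of $\prod_\alpha(1+zB_\alpha)$ is therefore $\prod_\alpha(1+zB_\alpha+z\iota w_\alpha)$. Coefficientwise in $z$, this is at most $\exp(z\iota)\prod_\alpha(1+zB_\alpha)$. By induction,
$$\mathbb E\,\mathrm{sym}_j(B)\le(n\iota)^j/j!.$$
For $j\le m^2$, we have $\binom Aj\ge(A/2)^j/j!$ and $\binom Nj\le m^{2j}$. Terms with $j>m^2$ vanish. The total variation distance is at most
$$\tfrac12\sum_{j\ge m}(2m^2n\iota/A)^j\le4^{-m}.\qquad\square$$

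**Proof of Theorem 4.3 for ODEs.** Split $[0,1/2]$ into $p$ equal slots. Let $\varphi_i(t)$ be the distance from $t$ to the complement of slot $i$, and put $f_i(t,s,a)=\varphi_i(t)a_1/2$. By time $1/2$, the learner can reach any point of the cube $[0,1/(32p^2)]^p$. The state then stays fixed.

Place $n_L=\lfloor H/(32p^2)\rfloor^p$ disjoint cubes of side $\varepsilon$, called *lanes*, inside this cube. Take $H$ even, and split $[1/2,1]$ into $H/2$ intervals. Give each pair of a lane and an interval an independent block. Let $r$ be $1/2$ plus the corresponding signed sum of bumps. Assumption 2.1 holds.

The best return in a lane is $1/2$ plus $\varepsilon^2/4$ times the number of its blocks that contain a $+1$. Let $\mathbb P_0$ make all blocks even. Let $\mathbb P_c$ make the blocks of lane $c$ odd and all others even.

Given all other blocks, an observation of a trajectory in lane $c$ can be simulated by one query of Lemma C.2 to any chosen block of that lane:

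- For a return query, take $w_\alpha=4\varepsilon^{-2}\int\mathrm{bump}_\alpha\,dt$ and $\iota=\varepsilon^4/(16v)$. Then $\sum_\alpha w_\alpha\le1$. The variable $\frac{\varepsilon^2}4\sum_\alpha O_\alpha$ has the block's contribution as its mean and has variance at most $v$. Add the known contributions and the missing noise.
- For reward feedback, take $w_\alpha=\varepsilon^{-3}\int\mathrm{bump}_\alpha^2\,dt$ and $\iota=\varepsilon^3$. The variables $O_\alpha=\varepsilon^{-3}\int\mathrm{bump}_\alpha\,(dY-dt/2)$ have the required law and are sufficient statistics for the block.

Put $n=\lfloor A/(8m^2\iota)\rfloor$, and let $H$ be the smallest even integer with $n_Ln\ge24K$. Up to logarithms, $H$ is $K^{1/(D+3)}$ for preferences and $K^{1/(D+2)}$ for rewards. For large $K$, we have $n\le K/2$.

Count each episode in a lane, and each return query on it, as one *use*. There are at most $3K$ uses in total. So for some lane $c$, the $\mathbb P_0$-probability of more than $n$ uses is at most $1/8$.

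This event is decided before the learner receives the observation from use $n+1$. Change the blocks of lane $c$ from even to odd one at a time, treating the other blocks as internal randomness. Lemma C.2(b) shows that the event has $\mathbb P_c$-probability at most $1/8+H4^{-m}\le1/4$.

By Lemma C.2(a) and Hoeffding's inequality, the best return in lane $c$ exceeds every return outside it by at least $\varepsilon\delta/16$. The probability of failure is at most $2n_L\exp(-\delta^2H/16)\le1/4$.

Thus, with probability at least $1/2$, at least $K/2$ episodes lose $\varepsilon\delta/16$ each. The average regret under $\mathbb P_c$ is at least $K\varepsilon\delta/64$, which proves both bounds. □

**Proof of Theorem 4.3 for diffusions.** Take $f=0$. Independently for each time-state cell $c$, leave it empty with probability $1/2$. Otherwise, place a bump on a uniformly chosen arm $\alpha$. Let $r$ be the sum of these bumps.

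Write $\mathbb P$ for the joint law of the instance and the transcript. Let $\mathbb P_{c,0}$ and $\mathbb P_{c,\alpha}$ be the laws of the transcript and of the other cells, given that $c$ is empty or has arm $\alpha$.

Let $T_c(\tau)$ be the time spent in $c$. From any starting point, its expectation is at most
$$\bar T=C\int_0^\varepsilon\min\{1,\varepsilon/\sqrt u\}^p\,du\le C\varepsilon^\kappa\log H.$$
The Markov property gives $\mathbb ET_c^j\le j!\,\bar T^j$, and hence $\mathbb E\exp(T_c/(2\bar T))\le2$. Consequently $T_{\max}=\max_{k\le K,\,c}T_c(\tau_k)$ satisfies $\mathbb ET_{\max}\le\Lambda\varepsilon^\kappa$.

For nonnegative variables, $\mathbb E_{c,0}\le2\mathbb E$. Every stored trajectory has $\sum_cT_c^2\le T_{\max}$. For $2K$ adaptive return queries, the chain rule therefore gives
$$\sum_{c,\alpha}\mathrm{KL}(\mathbb P_{c,0}\|\mathbb P_{c,\alpha})\le\frac{\varepsilon^2}{2v}\sum_c\mathbb E_{c,0}\sum_{\text{queries}}T_c^2\le\Lambda K\varepsilon^{2+\kappa}.$$
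Under reward feedback, Girsanov's theorem bounds the same sum by $K\varepsilon^2/2$.

There are $\varepsilon^{-D}$ pairs $(c,\alpha)$. We can thus make the average divergence at most $1/8$ by taking $H$ of order $K^{1/(D+\kappa+2)}$ for preferences and $K^{1/(D+2)}$ for rewards, up to logarithms.

Let $V_c$ be the integral, over all episodes, of the distance from $(t,s(t))$ to the complement of $c$. Let $V_{c,\alpha}$ be the part accumulated while arm $\alpha$ is played. If $c$ has arm $\alpha$, it contributes at least $\mathbb E_{c,\alpha}(V_c-V_{c,\alpha})$ to the regret.

For fixed $c$, the events $\{V_{c,\alpha}>V_c/2\}$ are disjoint. By Pinsker's and Jensen's inequalities, their probabilities under the respective laws $\mathbb P_{c,\alpha}$ average to at most $1/A+1/4\le3/8$.

Under each of these laws, $V_c$ is a sum of $K$ independent variables in $[0,\varepsilon^2]$, with the same mean $\bar V\ge K\varepsilon^{2+p}/C$. Chebyshev's inequality gives $\mathbb P(V_c<\bar V/2)\le C/(K\varepsilon^p)\le1/8$.

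Hence $V_c-V_{c,\alpha}\ge\bar V/4$ with average probability at least $1/2$. Each cell is nonempty with probability $1/2$, so the average regret is at least
$$\varepsilon^{-1-p}\,\bar V/16\ge K\varepsilon/C.$$
The two choices of $H$ give the two lower bounds. □
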